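# A GLOBAL MINIMUM PRINCIPLE FOR MIXED-INTEGER DAE OPTIMAL CONTROL PROBLEMS WITH SWITCHED CONSTRAINTS OF ARBITRARY INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems for semi-explicit differential-algebraic equations (DAEs) in which an integer control switches pure state equations on and off. Each of these equations has a fixed but arbitrary order, so the index is arbitrary and depends on the integer control. We prove a global minimum principle for arbitrary control sets, with state and boundary constraints. The index may change infinitely often along the optimal solution. We assume that the index-reduced equations are regular along the solution, and we impose a pointwise steering condition on intervals where changes of the index accumulate. On such intervals the minimum condition compares regular roots from modes of different index. The result extends the index-one principle of Gerdts and Sager. Examples show that the steering condition cannot be omitted, and that one multiplier in the minimum condition must be allowed to depend on the competing mode.

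**Key words.** mixed-integer optimal control, higher-index DAE, switched systems, minimum principle, Zeno behavior

## 1. Introduction.

A discrete decision in a technical process often changes the structure of its model. A closed ideal switch forces a voltage to vanish, and an engaged clutch or brake locks a velocity or a position. In each case an integer control activates an algebraic equation that contains only differential states, and the index of the DAE jumps. Since the integer control is optimized, nothing is known in advance about the number of these jumps.

Gerdts and Sager [12, Theorem 3.5] gave a global minimum principle for index-one DAEs with arbitrary control sets, using the time transformation of Dubovitskii and Milyutin [11]. They left other indices to future work. Related principles for index-one DAEs, implicit systems and regular mixed constraints are in [7, 8, 5, 9]. Li and Ye [14] admit singular Jacobians, but their weak basic constraint qualification fails for an equation $c(x)=0$ with $c'(x)\ne0$. Higher indices are treated by Roubíček and Valášek [15] for Hessenberg systems, and by Kunkel and Mehrmann [13] for unstructured systems under constant rank hypotheses. In both works the index is fixed along the solution.

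Changes of structure are the subject of hybrid minimum principles [17, 10]. These concern finitely many switchings and compare trajectories with the same sequence of modes. The closest work we know is that of Barles, Briani and Trélat [3], in which trajectories may run along a hypersurface with its own dynamics. It assumes a locally finite number of switchings.

We prove a global minimum principle, Theorem 4.1, for any finite number of switched state equations. The order of each equation is arbitrary but must not depend on the mode, and the index-reduced system must be regular along the solution. The theorem goes beyond the results above in two respects.

- The index may change on an arbitrary set of times, and the switchings of different equations may interlace.
- The minimum condition compares modes of different index.

Both features rest on a steering condition, Assumption 2.3(ii), which finite control sets can satisfy. It is a higher-order, multi-constraint analogue of normal controllability in regional control [2]. It is not needed on intervals where the set of active equations is constant, as long as only modes with that set are compared there. Thus the index-one case, the Hessenberg case and the case of finitely many index changes are included. As is usual for mixed constraints [1], the competitors are regular roots of the algebraic equations.

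We borrow the time transformation from [11, 12]. Other classical ingredients are the approximation of relaxed controls by fast switching (see, e.g., [16]) and the adjoining of the highest derivative of a state constraint (see, e.g., [4]). The new difficulty is that infinitely many equality constraints must be met exactly by integer controls. We overcome it with a cutoff built from the maximal function weights of Coifman and Rochberg [6], and with a nested switching pattern.

Section 2 contains the problem and the tools. Section 3 turns relaxed variations into integer solutions. The minimum principle is derived in Section 4, and Section 5 contains examples.

We write $L_p$ and $W_{1,\infty}$ for the usual spaces on $\mathcal I=[0,t_f]$, and $|E|$ for the Lebesgue measure of $E$. An argument $[t]$ means evaluation along the optimal solution.

## 2. Switched constraints and time transformation.

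Let $\mathcal V$ be a finite set of modes, and let $\mathcal U_v\subseteq\mathbb R^{n_u}$, $v\in\mathcal V$, be arbitrary non-empty sets. Put
$$\mathcal Z:=\{z=(y,u,v)\mid y\in\mathbb R^{n_y},\ v\in\mathcal V,\ u\in\mathcal U_v\}.$$
We are given functions $c_1,\dots,c_m:\mathbb R^{n_x}\to\mathbb R$, called *locks*, and for each mode a set $A(v)\subseteq\{1,\dots,m\}$ of *engaged* locks. We write $A(z):=A(v)$ and
$$g(x,z):=\big(g_0(x,z),\,(c_j(x))_{j\in A(z)}\big)\in\mathbb R^{n_y},$$
where the number of components of $g_0$ depends on the mode.

PROBLEM 2.1. *Minimize*
$$\varphi(x(0),x(t_f))+\int_0^{t_f}f_0(x(t),z(t))\,dt$$
*over $x\in W_{1,\infty}$ and essentially bounded measurable $z:\mathcal I\to\mathcal Z$, subject to*
$$\dot x=f(x,z),\quad 0=g(x,z)\quad\text{a.e. in }\mathcal I,\qquad s(x(t))\le0\quad\text{in }\mathcal I,\qquad\psi(x(0),x(t_f))=0 .$$ ■

ASSUMPTION 2.2. *The functions $\varphi,\psi,s$ are $C^1$. For each $v$, the functions $f_0,f,g_0$ and their first derivatives in $(x,y)$ are continuous on $\mathbb R^{n_x+n_y+n_u}$. For each $j$ there are an order $r_j\ge1$ and $C^2$ functions $c_{j,0}=c_j,c_{j,1},\dots,c_{j,r_j-1}$ of $x$ with*
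$$c_{j,k}'(x)f(x,z)=c_{j,k+1}(x),\qquad0\le k\le r_j-2,$$
*whenever $z\in\mathcal Z$ and $g_0(x,z)=0$.* ■

Define
$$\xi_j:=(c_{j,0},\dots,c_{j,r_j-1}),\qquad a_j(x,z):=c_{j,r_j-1}'(x)f(x,z),\qquad\bar g:=\big(g_0,(a_j)_{j\in A(z)}\big).$$
The *reduced DAE* is the DAE with $\bar g$ in place of $g$. We call $z\in\mathcal Z$ a *regular root at $x$* if $\bar g(x,z)=0$ and $\bar g_y'(x,z)$ is non-singular. At regular roots the reduced DAE has index one, whereas the original DAE has index up to $1+\max_{j\in A(v)}r_j$.

Along a solution of either DAE, $a_j$ is the $r_j$-th time derivative of $c_j(x(t))$. The derivatives of a function vanish a.e. on its zero set. Hence every solution of the original DAE solves the reduced one.

Let $\mathcal P_j$ be the space of polynomials of degree less than $r_j$. For $q\in\mathcal P_j$ put
$$\Phi_j(q;t,x):=\sum_{k=0}^{r_j-1}(-1)^kq^{(k)}(t)\,c_{j,r_j-1-k}(x).$$
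Along solutions the derivative of this sum telescopes:
$$\frac d{dt}\Phi_j(q;t,x(t))=q(t)\,a_j(x(t),z(t)).\tag{2.1}$$
Suppose $\xi_j$ vanishes at the left end of an interval. By (2.1), it vanishes at the right end if and only if all *moments* $\int qa_j\,dt$, $q\in\mathcal P_j$, over that interval vanish.

Let $(\hat x,\hat z)$ be a strong local minimum, that is, a minimizer among all feasible pairs with $\|x-\hat x\|_\infty$ small. Put $\hat a:=a(\hat x,\hat z)$.

ASSUMPTION 2.3.

*(i) The inverse $\bar g_y'[t]^{-1}$ exists a.e. and is essentially bounded.*

*(ii) There are a partition of $\mathcal I$ into finitely many compact intervals $\mathcal I_k$ and, for each $k$, disjoint sets $B_k,D_k\subseteq\{1,\dots,m\}$ with $B_k\subseteq A(\hat z(t))\subseteq B_k\cup D_k$ a.e. in $\mathcal I_k$. If $D_k\neq\emptyset$, then for every $t\in\mathcal I_k$*
$$0\in\operatorname{int}\operatorname{conv}\big\{(a_j(\hat x(t),z))_{j\in D_k}\ \big|\ z\text{ regular root at }\hat x(t),\ A(z)=B_k\big\}.\tag{2.2}$$ ■

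Thus the locks in $B_k$ stay engaged on $\mathcal I_k$, and those in $D_k$ may switch in any measurable way. If $A(\hat z(\cdot))$ is piecewise constant, then (ii) holds with all $D_k=\emptyset$. We write $B(t),D(t)$ for the corresponding step functions.

Let $T_j$ be the support of Lebesgue measure restricted to
$$\{t\in\mathcal I\mid j\in B(t)\cup D(t),\ c_j(\hat x(t))=0\}.$$
The set $T_j$ is closed and differs from the displayed set by a null set. We have $\xi_j(\hat x)=0$ on $T_j$ and $\hat a_j=0$ a.e. on $T_j$. With $J(t):=\{j\mid t\in T_j\}$,
$$B(t)\subseteq A(\hat z(t))\subseteq J(t)\subseteq B(t)\cup D(t)\quad\text{a.e.}$$
The components of $\mathcal I\setminus T_j$ are the *gaps* of lock $j$. A gap containing $t_f$ is called *final*. We adopt the convention that
$$\psi(x_0,x_f)=0\quad\text{implies}\quad\xi_j(x_0)=0\ \text{ for all }j\in J(0).\tag{2.3}$$
This is no restriction, since $\hat x$ satisfies these equations and they can be appended to $\psi$.

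The set of competitors is
$$M(t):=\{z\text{ regular root at }\hat x(t)\mid B(t)\subseteq A(z)\subseteq J(t)\}.$$
If $B(t)=\emptyset$ and $D(t)=\{1,\dots,m\}$, then for almost every such $t$ it contains all regular roots, of all modes, that satisfy $g(\hat x(t),z)=0$.

A *chain at $t$* is a family $\mathcal A$ of sets $B(t)=A_0\subset A_1\subset\dots\subset A_n=J(t)$ in which each step adds one element. Every $z\in M(t)$ has $A(z)$ in some chain. We fix a measurable choice $\hat{\mathcal A}(t)$ of a chain containing $A(\hat z(t))$.

A *root function* is a Borel function with $z(\tau)\in M(\tau)$ a.e. such that $z$ and $\bar g_y'(\hat x,z)^{-1}$ are essentially bounded. The function $\hat z$ is an example. The essential range of $(\hat x,z)$ is compact, so the implicit function theorem applies uniformly. It solves $\bar g(x,y,u(\tau),v(\tau))=0$ for $y$, for $x$ in a ball of fixed radius around $\hat x(\tau)$. Inserting this solution into $f$ and $a$ gives functions $F(\tau,x)$ and $b(\tau,x)$. They are measurable in $\tau$. They and their $x$-derivatives are bounded and equicontinuous in $x$. Moreover, $b_j(\tau,\cdot)\equiv0$ for $j\in A(z(\tau))$.

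Let $Q\subseteq\mathcal I$ be an interval and let $w\in L_\infty(Q)$, $w\ge0$. To *play* a root function on $Q$ with weight $w$ means to continue a trajectory from its current time and state by solving
$$\frac{dx}{d\tau}=w(\tau)F(\tau,x),\qquad\frac{dt}{d\tau}=w(\tau),\qquad\tau\in Q .$$
The inverse transformation $\tau(t):=\min\{\tau\mid t(\tau)=t\}$ turns this into a solution of the reduced DAE with values in $\mathcal Z$ and with duration $\int_Qw$. The same interval $Q$ may be played many times.

LEMMA 2.4 (Steering). *There are $\kappa\in(0,1]$, finitely many root functions $\bar z_l$ with $A(\bar z_l(t))=B(t)$, and functions $\beta_l(t,d)$, measurable in $t$ and affine in $d\in\mathbb R^m$, such that for a.e. $t$ and all $|d|_\infty\le\kappa$*
$$\beta_l\ge0,\qquad\sum_l\beta_l=1,\qquad\sum_l\beta_l(t,d)\,a_j(\hat x(t),\bar z_l(t))=d_j\quad(j\in D(t)).$$

*Proof.* If $D_k=\emptyset$, use $\hat z$ on $\mathcal I_k$. Otherwise fix $t^*\in\mathcal I_k$ and choose finitely many roots that already satisfy (2.2) at $t^*$. The origin is a convex combination of their vectors $a_{D_k}$ with positive coefficients $\beta^*$. Continue these roots to nearby times with $(u,v)$ fixed. The matrix $R(t)$ with columns $(a_{D_k},1)$ has full row rank near $t^*$. With its pseudoinverse $R(t)^+$, put
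$$\beta(t,d):=\beta^*+R(t)^+\big((d_{D_k},1)-R(t)\beta^*\big).$$
This has the required properties for $t$ near $t^*$ and small $d$. Finitely many such neighborhoods cover $\mathcal I_k$. We pad the lists of roots to equal length using zero coefficients. ∎

From now on $C$ denotes positive constants that depend only on the problem, the solution and the objects of Lemma 2.4.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator on $\mathbb R$. We use the following case of the theorem of Coifman and Rochberg [6]. There is an absolute constant $C_0$ such that, for every integrable $\phi$ and every bounded interval $G$,
$$\frac1{|G|}\int_G(\mathcal M\phi)^{1/2}\le C_0\operatorname*{ess\,inf}_G\,(\mathcal M\phi)^{1/2}.\tag{2.4}$$

LEMMA 2.5 (Cutoff). *Let $E\subseteq\mathcal I$ be measurable, let $0<\vartheta\le\frac12$, and put $\omega:=(\mathcal M1_E)^\vartheta$. Then $0\le\omega\le1$, $\omega=1$ a.e. on $E$, and $\int_{\mathcal I}\omega\le C|E|^\vartheta$. For every interval $G\subseteq\mathcal I$, with $\omega_G:=\operatorname{ess\,inf}_G\omega$,*
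$$\int_G(\omega-\omega_G)\le C\vartheta\,\omega_G|G|.\tag{2.5}$$

*Proof.* We have $\mathcal M1_E\le1$, with equality at density points of $E$. The weak type $(1,1)$ inequality gives $\int_{\mathcal I}(\mathcal M1_E)^{1/2}\le C|E|^{1/2}$, and Jensen's inequality yields the bound on $\int\omega$. By Jensen's inequality and (2.4), the mean of $\omega$ over $G$ is at most $C_0^{2\vartheta}\omega_G\le(1+C\vartheta)\omega_G$. ∎

## 3. From relaxed variations to integer solutions.

Until the statement of Theorem 4.1 we assume $f_0=0$. This is achieved by appending a state with derivative $f_0$ and adding its increment to $\varphi$.

Let $K\ge1$ be a large number, to be fixed below. The constants $C$ do not depend on $K$. Refine the partition so that each $\mathcal I_k$ has length at most $1/K$. This does not change the sets $T_j$. Put $\Lambda(t):=K\exp(K\min\mathcal I_k)$ on $\mathcal I_k$. Then
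$$1\le\Lambda(t)/K,\qquad\int_0^t\Lambda\le3\Lambda(t)/K.\tag{3.1}$$

A gap of $j$ is *short* if both its ends belong to $T_j$ and it lies in one interval $\mathcal I_k$ with $j\in D_k$. All other gaps are *long*. There are only finitely many long gaps, since the closure of each contains a partition point. On a short gap, $\Lambda$ is constant and all moments of $\hat a_j$ vanish. For $q\in\mathcal P_j$ and any interval $G$ we shall use
$$\sup_G|q|\le\frac C{|G|}\int_G|q|,\qquad|G|^k\sup_G|q^{(k)}|\le C\sup_G|q|.\tag{3.2}$$

Define a projection $\Pi$ on $L_\infty^m$ as follows. On $\{t\in T_j\mid j\in D(t)\}$, let $(\Pi e)_j=e_j$. On each short gap $G$ of $j$, let $(\Pi e)_j$ be the $L_2(G)$-projection of $e_j$ onto $\mathcal P_j$. Elsewhere let $(\Pi e)_j=0$. By (3.2), $\Pi$ is bounded. Let $\mathcal Y$ be its range.

DEFINITION 3.1. *A variation $V$ consists of*

- *a vector $\delta x_0\in\mathbb R^{n_x}$ and finitely many root functions $z_0=\hat z,z_1,z_2,\dots$;*
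- *measurable chains $\mathcal A_0=\hat{\mathcal A},\mathcal A_1,\mathcal A_2,\dots$ with $A(z_i(\tau))\in\mathcal A_i(\tau)$ a.e.;*
- *weights $\alpha_i\in L_\infty$, with $\alpha_i\ge0$ for $i\ge1$.*

*We require, for a.e. $\tau$, every $j\in J(\tau)$ and every chain $\mathcal A\ne\hat{\mathcal A}(\tau)$, that*
$$\sum_{i:\,\mathcal A_i(\tau)=\mathcal A}\alpha_i(\tau)\,a_j(\hat x(\tau),z_i(\tau))=0.\tag{3.3}$$ ■

Variations form a convex cone: to add two of them, add the $\delta x_0$ and the $\alpha_0$ and join the remaining lists. Let $F_i,b_i$ belong to $z_i$. Define $\delta x$, $\delta t$ and $\delta a$ by
$$\begin{aligned}\dot{\delta x}&=F_{0,x}'(\tau,\hat x)\,\delta x+\sum_i\alpha_iF_i(\tau,\hat x),\qquad\delta x(0)=\delta x_0,\\ \delta t(\tau)&=\int_0^\tau\sum_i\alpha_i,\qquad\delta a=b_{0,x}'(\tau,\hat x)\,\delta x+\sum_i\alpha_ib_i(\tau,\hat x).\end{aligned}$$
Let $\delta\varphi$ and $\delta\psi$ be the derivatives of $\varphi$ and $\psi$ in the direction $(\delta x_0,\delta x(t_f))$. For a non-final gap $G$ of $j$ and $q\in\mathcal P_j$, the linearized moment is
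$$\Delta_G(V;q):=\int_G\big(q\,\delta a_j+\dot q\,\delta t\,\hat a_j\big)\,d\tau+1_{\{0\in G\}}\,\partial_x\Phi_j(q;0,\hat x(0))\,\delta x_0 .$$

We collect the linearized equality constraints in two additive and positively homogeneous maps.

- The vector $\Psi(V)\in\mathbb R^{n_\Psi}$ consists of $\delta\psi$, of $\delta t(t_f)$, and of the numbers $\Delta_G(V;t^k)$, $k<r_j$, for the long non-final gaps $G$ of all locks $j$.
- The function $\Gamma(V)\in\mathcal Y$ has $j$-th component $\delta a_j$ on $\{t\in T_j\mid j\in D(t)\}$. On a short gap $G$ of $j$, this component is the polynomial representing $\Delta_G(V;\cdot)$ in $L_2(G)$.

On a short gap one may replace $\delta t$ by $\delta t-\delta t(\inf G)=O(|G|)$ in $\Delta_G$. Hence $\Gamma(V)$ is bounded by (3.2). If $\delta t\equiv0$, then $\Gamma(V)=\Pi\,\delta a$.

We call $V$ *tangent* if $\Gamma(V)=0$. Since $\delta a_j=0$ automatically for $j\in B(\tau)$, a tangent variation has $\delta a_j=0$ a.e. on all of $T_j$.

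LEMMA 3.2. *If $K$ is large, then for every $e\in\mathcal Y$ with $\|e\|_\infty\le1$ there is a variation with $\Gamma(V)=e$ and $\delta t\equiv0$, for which $\delta x$ and $\delta a$ are bounded independently of $e$.*

*Proof.* Take $\delta x_0=0$ and $\alpha_0=-\Lambda$. Give $\bar z_l$ the chain $\hat{\mathcal A}$ and the weight $\Lambda\beta_l(\tau,d)$, where $d$ is the projection of $(e-b_{0,x}'\delta x)/\Lambda$ onto $[-\kappa,\kappa]^m$. This defines a Lipschitz differential equation for $\delta x$ with $|\dot{\delta x}|\le C(|\delta x|+\Lambda)$. Gronwall's lemma and (3.1) give $|\delta x|\le C\Lambda/K$. Therefore $|e-b_{0,x}'\delta x|/\Lambda\le C/K$, and the projection is inactive for large $K$. Then $\delta a_j=e_j-\Lambda\hat a_j$ for $j\in D(\tau)$. Finally, $\Pi(\Lambda\hat a)=0$. ∎

The next proposition is the main step of the proof.

PROPOSITION 3.3. *Let $K$ be large, and suppose that $\Psi$ maps the tangent variations onto $\mathbb R^{n_\Psi}$. Then no tangent variation satisfies*
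$$\Psi(V)=0,\qquad\delta\varphi<0,\qquad s(\hat x)+s'(\hat x)\,\delta x<0\ \text{ on }\mathcal I.\tag{3.4}$$

*Proof.* Suppose that $V^*$ is such a variation. Choose tangent variations $V_n^\pm$ that $\Psi$ maps to plus and minus the $n$-th unit vector. For $\zeta\in\mathbb R^{n_\Psi}$ put
$$V(\zeta):=V^*+\sum_n(\zeta_n^+V_n^++\zeta_n^-V_n^-).$$
These variations are tangent, share one list of root functions and chains, and satisfy $\Psi(V(\zeta))=\zeta$. The strict inequalities in (3.4) hold uniformly on a small ball $|\zeta|\le\zeta_0$.

We construct a better feasible solution. The parameters are chosen in the following order: $K$, which will depend only on the constants $C$; a small $\varepsilon>0$; a set $E$; and a large integer $N$. The symbols $O(\varepsilon)$ and $o(\varepsilon)$ may depend on $K$, $V^*$ and $V_n^\pm$. They are uniform in everything else.

*Step 1: Approximate relaxed solutions.* For the variation $V(\zeta)$ put
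$$w_0:=1+\varepsilon\alpha_0,\qquad w_i:=\varepsilon\alpha_i\ \ (i\ge1),\qquad w:=\sum_iw_i,$$
$$t(\tau):=\tau+\varepsilon\,\delta t(\tau),\qquad\tilde x:=\hat x+\varepsilon\,\delta x,\qquad\tilde b_i:=b_i(\cdot,\tilde x).$$
For small $\varepsilon$ we have $w_0\ge0$ and $\frac12\le w\le2$. We also have $\sum_iw_iL_i\le C$, where $L_i$ bounds $F_i$, $b_i$ and their $x$-derivatives. This is why the constants $C$ below do not depend on the variations.

There is $\rho=o(\varepsilon)$, $\rho\ge\varepsilon^{3/2}$, such that
$$\Big|\dot{\tilde x}-\sum_iw_iF_i(\tau,\tilde x)\Big|+\Big|\sum_iw_i\tilde b_i-\hat a-\varepsilon\,\delta a\Big|\le\rho,\tag{3.5}$$
$$\Big|\sum_{i:\,\mathcal A_i(\tau)=\mathcal A}w_i\tilde b_{ij}\Big|\le\rho\qquad\text{for all chains }\mathcal A\text{ at }\tau\text{ and }j\in J(\tau),\tag{3.6}$$
both a.e., and such that for all short gaps $G$ of $j$ and all $q\in\mathcal P_j$
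$$\Big|\int_Gq(t(\tau))\sum_iw_i\tilde b_{ij}\,d\tau\Big|\le\rho\,|G|\sup_{t(G)}|q|.\tag{3.7}$$

Indeed, (3.5) is Taylor's formula. For $\mathcal A\ne\hat{\mathcal A}(\tau)$, (3.6) follows from (3.3). For $\hat{\mathcal A}(\tau)$ it follows by subtracting the other chains from the second sum in (3.5), because $\hat a_j=\delta a_j=0$ a.e. on $T_j$.

For (3.7) put $q_1:=q(\cdot+\varepsilon\,\delta t(\inf G))$. By (3.2), uniformly in $G$,
$$q(t(\tau))=q_1(\tau)+\varepsilon\dot q_1(\tau)\big(\delta t(\tau)-\delta t(\inf G)\big)+O(\varepsilon^2)\sup_{t(G)}|q|.$$
So the integral in (3.7) equals $\int_Gq_1\hat a_j+\varepsilon\Delta_G(V(\zeta);q_1)+o(\varepsilon)|G|\sup|q|$. The first two terms vanish.

*Step 2: Reduction to finitely many gaps.* We may assume $\rho\Lambda\le\frac12$. Discard all but finitely many short gaps, so that the union $E$ of the discarded gaps of all locks satisfies $|E|^\rho\le\rho$. Take $\omega$ from Lemma 2.5 with $\vartheta=\rho$. Then $\int_{\mathcal I}\omega\le C\rho$. Define damped weights and a reserve by
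$$\tilde w_i:=(1-\rho\Lambda)(1-\omega)w_i,\qquad\bar w:=w-\sum_i\tilde w_i .$$
Then
$$\tfrac12\rho\Lambda\le\bar w\le2(\rho\Lambda+\omega),\qquad\bar w\le2,\qquad\tilde w_i=0\ \text{ a.e. on }E.$$
Estimate (3.6) remains true for the $\tilde w_i$. So does (3.7), with $C\rho$ in place of $\rho$. To see this, recall that $\Lambda$ is constant on $G$, write $1-\omega=(1-\omega_G)-(\omega-\omega_G)$, and use (2.5).

*Step 3: The switching pattern.* Let $N\ge1/\rho$. Divide $\mathcal I$ into cells $Q$ of length at most $1/N$. The grid is to contain the partition points and the ends of all gaps that were not discarded.

Let $J_Q$ be the set of $j$ such that $Q$ lies in the union of $T_j$ and the discarded gaps of $j$. On $Q$ we have $B\subseteq J_Q\subseteq B\cup D$, and $J(\tau)=J_Q$ for a.e. $\tau\in Q\setminus E$. Put $n_Q:=|J_Q\setminus B|$.

Consider one of the $n_Q!$ chains $\mathcal A$ from $A_0=B$ to $A_{n_Q}=J_Q$, and write $A_n=A_{n-1}\cup\{j_n\}$. We use two kinds of pieces.

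- The *block* $P_n$ plays all $z_i$ on $Q$, one after another. The weight of $z_i$ is $\tilde w_i$ times the indicator of $\{\tau\mid\mathcal A_i(\tau)=\mathcal A,\ A(z_i(\tau))=A_n\}$.
- A *slot* $S$ with *command* $d\in[-\kappa,\kappa]^m$ plays all $\bar z_l$ on $Q$ with weights $\bar w\,\beta_l(\cdot,d)/n_Q!$.

For a sequence $W$ of pieces, let $N^{-1}W$ be the same sequence with all weights divided by $N$, and let $W^N$ be its $N$-fold repetition. Define
$$W_0:=P_0\,S,\qquad W_n:=(N^{-1}W_{n-1})^N\,P_n\quad(1\le n\le n_Q).$$
Each occurrence of $S$ has its own command. Starting at time $0$ from $\tilde x(0)$, we go through the cells in order. For each cell we play $W_{n_Q}$ for each of its chains.

The weights played on $Q$ add up to $w$. Hence the cell occupies the real time interval $t(Q)$. The time intervals of all blocks and slots are independent of the commands.

An *excursion* of lock $j$ is a real time interval of one of two types:

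1. the interval occupied by an occurrence, possibly rescaled, of $(N^{-1}W_{n-1})^N$ with $j_n=j$;
2. the interval $t(G)$, where $G$ is a short gap of $j$ that was not discarded.

There are finitely many excursions, and they have positive length. Excursions of the same lock do not overlap.

To each excursion $X$ of $j$ we attach an unknown $\pi_X\in\mathcal P_j$ with $\|\pi_X\|:=\max_{[0,1]}|\pi_X|\le\kappa$. Let $q_X$ be $\pi_X$ transported affinely from $[0,1]$ to $X$. If a slot lies in an excursion $X$ of $j$, the $j$-th component of its command is the value of $q_X$ at the start of the slot. Otherwise this component is zero.

*Step 4: The state.* Let $x$ be the resulting solution of the reduced DAE. During a cell it moves by at most $C|Q|$. Let $e_Q$ be its distance from $\tilde x(\min Q)$ at the start of the cell, and let $Q^+$ be the next cell. By (3.5),
$$e_{Q^+}\le(1+C|Q|)\,e_Q+C|Q|^2+C\int_Q(\rho\Lambda+\omega).$$
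The discrete Gronwall lemma, (3.1) and $1/N\le\rho$ give
$$|x(t)-\tilde x(\tau)|\le C\rho\Lambda/K\qquad(\tau\in Q,\ t\in t(Q)),\tag{3.8}$$
where $\Lambda$ is its value on $Q$. In particular $|x(t)-\hat x(\tau)|=O(\varepsilon)$. By induction over the cells, the state stays in the domains of all root functions. Thus $x$ is well defined, and it depends continuously on $(\zeta,(\pi_X))$.

By Lemma 2.4, a slot of duration $\ell$ with command $d$ satisfies, for $j\in D$ and small $\varepsilon$,
$$\Big|\int_{\text{slot}}a_j\,dt-\ell\,d_j\Big|\le\ell\,O(\varepsilon)\le\ell\sqrt\rho.\tag{3.9}$$

*Step 5: The excursions.* We claim that for every excursion $X$ of $j$, and for all values of the other unknowns,
$$\|\pi_X\|=\kappa\quad\Longrightarrow\quad\int_Xq_X\,a_j\,dt>0.\tag{3.10}$$
Note that $\|\pi_X\|=\kappa$ implies $\int_0^1\pi_X^2\ge1/C$.

Let $X$ be of type 1, in the cell $Q$, with all weights scaled by a factor $h$. It consists of $N$ periods of equal length, and $q_X$ varies by at most $C/N$ on each period. Also $\int_X|a_j|\le Ch|Q|$. The slots of one period have total duration $hR/N$, where
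$$R:=\frac1{n_Q!}\int_Q\bar w\ge\rho\Lambda|Q|/C .$$
The blocks of one period carry, in total, $h/N$ times the weights of $P_0,\dots,P_{n-1}$. The root functions in the remaining blocks of the chain have lock $j$ engaged, so they contribute nothing to the sum in (3.6). By (3.6) and (3.8), the integral of $a_j$ over the blocks of one period is therefore at most $C(h/N)|Q|\rho\Lambda/K$ in modulus. Together with (3.9) this gives, for small $\varepsilon$,
$$\begin{aligned}\frac1h\int_Xq_Xa_j\,dt&\ge R\Big(\int_0^1\pi_X^2-\sqrt\rho\Big)-C|Q|\frac{\rho\Lambda}K-C\frac{|Q|}N\\&\ge\rho\Lambda|Q|\Big(\frac1C-\frac CK\Big).\end{aligned}$$

Now let $X=t(G)$ be of type 2. These excursions are finite in number and do not depend on $N$. Hence the oscillation of $q_X$ on a cell tends to zero uniformly as $N\to\infty$. For the blocks we use (3.8) and the damped version of (3.7). For the slots we use (3.9) and the inequality $q^2-|q|\sqrt\rho\ge\frac12(q^2-\rho)$. With an error $\epsilon_N$ that tends to zero uniformly as $N\to\infty$, we obtain
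$$\begin{aligned}\int_Xq_Xa_j\,dt&\ge\frac12\int_G\bar w\,\big(q_X(t(\tau))^2-\rho\big)\,d\tau-C|G|\frac{\rho\Lambda}K-\epsilon_N\\&\ge\rho\Lambda|G|\Big(\frac1C-\frac CK\Big)-\epsilon_N .\end{aligned}$$
We require $K$ to be so large that the brackets $1/C-C/K$ in both estimates are positive. Then (3.10) holds for large $N$.

*Step 6: Solving all equations.* Let $\Psi^\varepsilon\in\mathbb R^{n_\Psi}$ consist of $\psi(x(0),x(t(t_f)))$, of $t(t_f)-t_f$, and of the numbers
$$\int_{t(G)}t^ka_j\,dt+1_{\{0\in G\}}\Phi_j(t^k;0,x(0)),\qquad k<r_j,$$
for the long non-final gaps. By (3.8), and since $\int\bar w=o(\varepsilon)$ and $1/N=o(\varepsilon)$, the integral equals
$$\int_Gt(\tau)^k\sum_iw_i\tilde b_{ij}\,d\tau+o(\varepsilon).$$
Expand this with (3.5). The terms of order zero cancel by (2.1). Hence
$$\Psi^\varepsilon=\varepsilon\Psi(V(\zeta))+o(\varepsilon)=\varepsilon\zeta+o(\varepsilon),$$
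and so $\zeta^\top\Psi^\varepsilon>0$ on $|\zeta|=\zeta_0$.

Let $\Theta_X\in\mathcal P_j$ represent, in $L_2(0,1)$, the functional that maps a polynomial to the integral over $X$ of its transported copy times $a_j$. The map $\Theta:=(\Psi^\varepsilon,(\Theta_X))$ is continuous on the product $\mathcal D$ of the balls $|\zeta|\le\zeta_0$ and $\|\pi_X\|\le\kappa$.

Apply Brouwer's theorem to $\theta\mapsto\operatorname{proj}_{\mathcal D}(\theta-\Theta(\theta))$. It gives $\theta\in\mathcal D$ with $\langle\Theta(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\mathcal D$. Choose $\theta'$ by setting one factor of $\theta$ to zero. By (3.10) and the sign of $\zeta^\top\Psi^\varepsilon$, that factor cannot lie on the boundary of its ball. Thus $\theta$ is an interior point, and $\Theta(\theta)=0$.

*Step 7: Feasibility.* At this zero the final time is $t_f$ and $\psi=0$. Fix a lock $j$. If $T_j=\emptyset$, it is never engaged. Otherwise $\xi_j(x)=0$ at time $t(\min T_j)$, either by (2.3) or by the equations for the gap containing $0$.

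The interval $[t(\min T_j),t(\max T_j)]$ is a finite succession of intervals of two kinds. The first kind are excursions of $j$ and images of long gaps of $j$. On these, lock $j$ is released and all moments of $a_j$ vanish. On intervals of the second kind, lock $j$ is engaged and $a_j=0$. By (2.1) and induction, $\xi_j(x)$ vanishes at all junctions and throughout every interval of the second kind. Lock $j$ is engaged nowhere else. Hence the *original* DAE holds.

By (3.8), for $\tau\in Q$ and $t\in t(Q)$,
$$s(x(t))=(1-\varepsilon)s(\hat x(\tau))+\varepsilon\big(s(\hat x)+s'(\hat x)\delta x\big)(\tau)+o(\varepsilon)<0 .$$
The objective changes by $\varepsilon\,\delta\varphi+o(\varepsilon)<0$, and $\|x-\hat x\|_\infty=O(\varepsilon)$. This contradicts local optimality. ∎

## 4. The global minimum principle.

Fix $K$ so that Lemma 3.2 and Proposition 3.3 hold. The constants $C_1$ below may also depend on $K$ and on the multipliers.

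*Separation.* We first find $\ell_0\ge0$, a vector $\eta$ of non-negative Radon measures, and $\upsilon\in\mathbb R^{n_\Psi}$, not all zero, such that $\int s(\hat x)^\top d\eta=0$ and
$$\mathcal L(V):=\ell_0\,\delta\varphi+\int_{\mathcal I}(s'(\hat x)\delta x)^\top d\eta+\upsilon^\top\Psi(V)\ge0\quad\text{for all tangent }V.\tag{4.1}$$
If the image of the tangent variations under $\Psi$ is not the whole space, it is a convex cone contained in a half-space. We then take $\ell_0=0$ and $\eta=0$.

Otherwise consider the convex set of all triples
$$\big(\delta\varphi+e_0,\ s(\hat x)+s'(\hat x)\delta x+e,\ \Psi(V)\big)\in\mathbb R\times C(\mathcal I)^{n_s}\times\mathbb R^{n_\Psi},$$
where $V$ is tangent, $e_0>0$, and $e$ is continuous and positive. It has interior points, because bounded combinations of the $V_n^\pm$ cover a neighborhood of zero in the last factor. By Proposition 3.3 it does not contain the origin. Separation gives $\mathcal L(V)+\int s(\hat x)^\top d\eta\ge0$, together with the sign conditions. The choice $V=0$ gives the complementarity condition, and (4.1) follows.

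We write the components of $\upsilon$ as a vector $\sigma$ for $\delta\psi$, a number $\lambda_t$ for $\delta t(t_f)$, and polynomials $q_G\in\mathcal P_j$ for the long non-final gaps.

*A multiplier for $\Gamma$.* By Lemma 3.2 and (4.1), the function $e\mapsto\inf\{\mathcal L(V)\mid\Gamma(V)=e\}$ is finite and sublinear on $\mathcal Y$, and it is at most $C_1\|e\|_\infty$. The Hahn–Banach theorem gives $\gamma\in\mathcal Y^*$ with
$$\mathcal L(V)+\gamma(\Gamma(V))\ge0\quad\text{for all variations }V.\tag{4.2}$$

We show that $\gamma$ has no singular part. Let $e\in L_\infty^m$ vanish outside a set $E$ and satisfy $\|e\|_\infty\le\kappa$. Take $\omega$ from Lemma 2.5. Use the variation with $\delta x_0=0$, $\alpha_0=-\omega$, and weights $\omega\,\beta_l(\cdot,e)$ for the $\bar z_l$, all with chain $\hat{\mathcal A}$. Then $\delta t\equiv0$ and
$$\|\delta x\|_\infty+|\mathcal L(V)|\le C_1|E|^\vartheta,\qquad\Gamma(V)=\Pi\big(b_{0,x}'\delta x-\omega\hat a+e\big).$$
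On a short gap $G$ of $j$, the functions $\omega\hat a_j$ and $(\omega-\omega_G)\hat a_j$ have the same moments. So (2.5) and (3.2) give $\|\Pi(\omega\hat a)\|_\infty\le C\vartheta$. Applying (4.2) with $e$ and with $-e$ yields
$$|\gamma(\Pi e)|\le C_1\big(\vartheta+|E|^\vartheta\big)\qquad\text{for all }0<\vartheta\le\tfrac12 .$$
Hence $\gamma(\Pi e)\to0$ uniformly as $|E|\to0$. By the Radon–Nikodým theorem, there is $\mu^\circ\in L_1^m$ with $\gamma(\Pi e)=\int\mu^{\circ\top}e$ for all $e\in L^m_\infty$.

This functional vanishes on $\ker\Pi$. Therefore $\mu_j^\circ$ belongs to $\mathcal P_j$ on each short gap. It vanishes on the long gaps and wherever $j\notin D(t)$. Let $\mu_j:=q_G$ on the long non-final gaps and $\mu_j:=\mu_j^\circ$ elsewhere. Then $\mu-\mu^\circ$ is bounded.

*The adjoint.* Put
$$\varrho(t):=\sum_{j\notin J(t)}\Phi_j(\dot\mu_j;t,\hat x(t)),$$
where $\mu_j$ stands for its polynomial on the gap containing $t$. On a short gap, $|c_{j,r_j-1-k}(\hat x)|\le C|G|^{k+1}$. So (3.2) gives $\int_G|\Phi_j(\dot\mu_j;\cdot,\hat x)|\le C\int_G|\mu_j|$, and $\varrho\in L_1$.

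We integrate by parts on each non-final gap, using (2.1). The boundary terms vanish because $\xi_j(\hat x)=0$ on $T_j$ and $\delta t(0)=0$. This gives
$$\sum_j\sum_G\int_G\dot\mu_j\,\hat a_j\,\delta t\,d\tau=-\int_{\mathcal I}\varrho\sum_i\alpha_i\,d\tau .$$

Define $\lambda_f$ by the linear integral equation
$$\lambda_f(t)^\top=\ell_0\varphi_{x_f}'+\sigma^\top\psi_{x_f}'+\int_t^{t_f}\big(\lambda_f^\top F_{0,x}'+\mu^\top b_{0,x}'\big)\,d\tau+\int_{[t,t_f]}d\eta^\top s'(\hat x),\tag{4.3}$$
and put
$$\mathcal G(t,z):=\lambda_f(t)^\top f(\hat x(t),z)+\mu(t)^\top a(\hat x(t),z)+\lambda_t-\varrho(t).$$
By Fubini's theorem and the equation for $\delta x$, inequality (4.2) becomes
$$\Big(\lambda_f(0)^\top+\ell_0\varphi_{x_0}'+\sigma^\top\psi_{x_0}'+\sum_{j\notin J(0)}\partial_x\Phi_j(\mu_j;0,\hat x(0))\Big)\delta x_0+\int_{\mathcal I}\sum_i\alpha_i\,\mathcal G(t,z_i(t))\,dt\ge0.\tag{4.4}$$
Both $\delta x_0$ and $\alpha_0$ are unrestricted. Hence the bracket vanishes, and
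$$\mathcal G(t,\hat z(t))=0\quad\text{a.e.}\tag{4.5}$$

*Pointwise inequalities.* Choose countable dense subsets of the sets $\mathcal U_v$. For each $(u,v)$ from these subsets, the regular roots are covered by countably many graphs of continuous maps $x\mapsto y$ on closed balls, each consisting of regular roots. Every regular root at $x$ is a limit of such roots at the same $x$, by the implicit function theorem with parameter $u$. We obtain countably many continuous functions $z^n$, defined on compact subsets of $\mathcal I$, whose values at each $t$ are dense among the regular roots at $\hat x(t)$. When we use $z^n$ in a variation, we extend it by $\hat z$, with chain $\hat{\mathcal A}$ and weight zero.

Using a single $z^n$ with chain $\hat{\mathcal A}$ in (4.4), we find by density that for a.e. $t$
$$\mathcal G(t,z)\ge0\qquad\text{for all }z\in M(t)\text{ with }A(z)\in\hat{\mathcal A}(t).\tag{4.6}$$

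Next fix a chain $\mathcal A$, finitely many $z^n$, and rational numbers $\alpha_n\ge0$ and $\alpha>0$. Put $d_j(t):=\sum_n\alpha_na_j(\hat x(t),z^n(t))$ for $j\in J(t)$, and $d_j(t):=0$ otherwise. Consider the times at which $\mathcal A$ is a chain, these $z^n$ are defined with $A(z^n)\in\mathcal A$, and $|d|_\infty\le\kappa\alpha$.

On any measurable set of such times, give the $z^n$ the weights $\alpha_n$ and the $\bar z_l$ the weights $\alpha\,\beta_l(t,-d/\alpha)$, all with chain $\mathcal A$. This satisfies (3.3). So (4.4) gives, at almost all such times,
$$\sum_n\alpha_n\mathcal G(t,z^n(t))\ge-\alpha\,\mathcal G^*(t),\qquad\mathcal G^*(t):=\max_l|\mathcal G(t,\bar z_l(t))|.$$
There are only countably many choices. By density, the following holds for a.e. $t$ and every chain $\mathcal A$ at $t$. The convex cone generated by the vectors
$$\big((a_j(\hat x(t),z))_{j\in J(t)},\ \mathcal G(t,z)\big),\qquad z\in M(t),\ A(z)\in\mathcal A,$$
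does not meet the open convex cone $\{(d,d_0)\mid d_0<-\mathcal G^*(t)|d|_\infty/\kappa\}$. The latter contains $(0,-1)$. Separation therefore gives $\nu\in\mathbb R^m$, supported in $J(t)$, with
$$\mathcal G(t,z)+\nu^\top a(\hat x(t),z)\ge0\qquad\text{for all }z\in M(t)\text{ with }A(z)\in\mathcal A.\tag{4.7}$$

*Non-triviality and integrability.* Subtract (4.5) from (4.6), and average over $z=\bar z_l(t)$ with the coefficients $\beta_l(t,-\kappa\operatorname{sign}\mu^\circ(t))$. This gives
$$\kappa|\mu^\circ|_1\le-\mu^{\circ\top}\hat a+C\big(|\lambda_f|+|\mu-\mu^\circ|\big)\quad\text{a.e.}\tag{4.8}$$

Suppose that $\ell_0$, $\sigma$, $\eta$ and all restrictions $\mu_j|_{\mathcal I\setminus T_j}$ vanish. Then $\mu=\mu^\circ$ and $\mu^\top\hat a=0$, so $|\mu|\le C|\lambda_f|$. By (4.3) and Gronwall's lemma, $\lambda_f=0$. Then (4.5) gives $\lambda_t=0$. This contradicts $(\ell_0,\eta,\upsilon)\ne0$.

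The last term in (4.8) is bounded. Multiply (4.8) by a weight $\omega$ from Lemma 2.5 and integrate. Since $\int_G\mu_j\hat a_j=0$ on short gaps, (2.5) and (3.2) give
$$\Big|\int\omega\,\mu^{\circ\top}\hat a\Big|\le\sum_j\sum_{G\text{ short}}\int_G(\omega-\omega_G)|\mu_j\hat a_j|\le C\vartheta\int\omega\,|\mu^\circ|_1 .$$
For a fixed small $\vartheta$, this term is absorbed by the left side. Hence $\int_E|\mu^\circ|\le C_1|E|^\vartheta$ for all measurable $E$. Taking for $E$ the superlevel sets of $|\mu^\circ|$ shows that $\mu\in L_p^m$ for $1\le p<1/(1-\vartheta)$.

Suppose finally that every $D_k$ has at most one element. Where $D(t)=\{j\}$, inequality (4.8) reads $\kappa|\mu_j^\circ|\le C_1-\mu_j^\circ\hat a_j$. This bounds $\mu_j^\circ$ on $T_j$. Integration over a short gap gives $\int_G|\mu_j|\le C_1|G|$. By (3.2), $\mu$ is bounded.

It remains to restore $f_0$. By (4.3), the adjoint of the appended state is the constant $\ell_0$. Define the Hamilton function
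$$\mathcal H(x,z,\lambda_f,\lambda_g,\mu,\ell_0):=\ell_0f_0(x,z)+\lambda_f^\top f(x,z)+\mu^\top a(x,z)+\lambda_g^\top\bar g(x,z),$$
and put, along the solution,
$$\lambda_g^\top:=-\big(\ell_0f_{0,y}'+\lambda_f^\top f_y'+\mu^\top a_y'\big)(\bar g_y')^{-1}.$$
Then $\mathcal H_y'[t]=0$, and the first integrand in (4.3) equals $\mathcal H_x'[\tau]$. Relations (4.3)–(4.7) now give our main result.

THEOREM 4.1 (Global minimum principle for switched constraints of arbitrary index). *Let $(\hat x,\hat z)$ be a strong local minimum of Problem 2.1. Let Assumptions 2.2 and 2.3 and convention (2.3) hold. Let $\hat{\mathcal A}(t)$ be any measurable choice of a chain containing $A(\hat z(t))$.*

*Then there are $\ell_0\ge0$, a vector $\sigma$, non-negative Radon measures $\eta_i$ supported in $\{t\mid s_i(\hat x(t))=0\}$, a function $\lambda_f$ of bounded variation, and functions $\lambda_g\in L_p^{n_y}$, $\mu\in L_p^m$ with some $p>1$, that satisfy the following.*

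*(a) Structure and non-triviality. On each gap of lock $j$, the function $\mu_j$ is a polynomial of degree less than $r_j$, and on a final gap it is zero. The multipliers $\ell_0,\sigma,\eta$ and the restrictions $\mu_j|_{\mathcal I\setminus T_j}$ do not all vanish.*

*(b) Adjoint equations. We have $\mathcal H_y'[t]=0$ a.e., and for all $t\in\mathcal I$*
$$\lambda_f(t)^\top=\ell_0\varphi_{x_f}'+\sigma^\top\psi_{x_f}'+\int_t^{t_f}\mathcal H_x'[\tau]\,d\tau+\int_{[t,t_f]}d\eta^\top s'(\hat x).$$

*(c) Initial transversality.*
$$\lambda_f(0)^\top=-\ell_0\varphi_{x_0}'-\sigma^\top\psi_{x_0}'-\sum_{j\notin J(0)}\partial_x\Phi_j(\mu_j;0,\hat x(0)).$$

*(d) Minimum condition. For a.e. $t$ and every chain $\mathcal A$ at $t$, there is $\nu\in\mathbb R^m$ with $\nu_j=0$ for $j\notin J(t)$ such that*
$$\mathcal H[t]\le\mathcal H\big(\hat x(t),z,\lambda_f(t),\lambda_g(t),\mu(t)+\nu,\ell_0\big)\qquad\text{for all }z\in M(t)\text{ with }A(z)\in\mathcal A.$$
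*For $\mathcal A=\hat{\mathcal A}(t)$ this holds with $\nu=0$.*

*(e) Conservation law. The function*
$$\mathcal H[t]-\sum_{j\notin J(t)}\Phi_j(\dot\mu_j;t,\hat x(t))$$
*equals a constant a.e. in $\mathcal I$.*

*If every $D_k$ has at most one element, in particular if $m\le1$, then $\mu$ and $\lambda_g$ are essentially bounded, and (d) holds on all of $M(t)$ with $\nu=0$.* ■

REMARK 4.2.

(a) The competitor built in Proposition 3.3 satisfies $\xi_j(x(t_f))=0$ for $j\in J(t_f)$. Optimality is therefore needed only among solutions with this property. Such terminal conditions may be left out of $\psi$, which avoids trivial multipliers caused by redundant equations.

(b) Let $m=0$, and let there be no state constraints. Then Theorem 4.1 is Theorem 3.5 of [12], with the minimum taken over the regular roots. The statement in [12] admits all roots. This is too much if regularity is assumed only along the solution. Minimize $-x(1)$ subject to
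$$\dot x=u,\qquad x(0)=0,\qquad0=(1-u)y+u(x^2+y^2),\qquad u\in\{0,1\}.$$
The value $u=1$ requires $x=0$, and $\dot x=0$ a.e. on $\{x=0\}$. So the zero solution is the only feasible one, and $g_y'=1$ along it. Non-trivial multipliers have $\lambda_f=-\ell_0<0$. The singular root $(y,u)=(0,1)$ then violates the minimum condition. ■

## 5. Examples.

The first example shows that arbitrary switching sets occur at optimal solutions, and that the comparison of modes of different index gives new information.

EXAMPLE 5.1. Let $r\ge2$, $u\in\{-1,1\}$ and $v\in\{0,1\}$. Consider
$$\dot x_k=x_{k+1}\ \ (k<r),\qquad\dot x_r=u+y,\qquad0=v\,x_1+(1-v)\,y,\qquad x(0)=0 .$$
The index is $1$ for $v=0$ and $r+1$ for $v=1$. Here $a_1=u+y$. Assumptions 2.2 and 2.3 hold along every solution, with $B=\emptyset$ and $D=\{1\}$.

Let $T\subseteq\mathcal I$ be any closed set containing $0$ and $t_f$, for instance a Cantor set of positive measure. Put $v=1$ on $T$ and $v=0$ elsewhere. On each component of $\mathcal I\setminus T$, let $u$ be the sign of the transported Chebyshev polynomial of the second kind of degree $r$. This sign function is orthogonal to all polynomials of lower degree. By (2.1) we get a feasible trajectory, whose first component $\hat c$ is $C^1$.

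Append a clock state and minimize $\int(x_1-\hat c(t))^2dt$. Every minimizer has $x_1=\hat c$. It therefore has index $r+1$ a.e. on $T$ and index one a.e. outside $T$.

Now minimize instead $\int(1-v)\,k(u)\,dt$ with $x(t_f)=0$, and test the permanently locked solution $x\equiv0$. A principle that keeps the sequence of modes fixed accepts it for every function $k$. Apply Theorem 4.1 with Remark 4.2(a). It gives $\lambda_f=0$, $\sigma=0$ and $\ell_0>0$. Condition (d) reads $\ell_0k(\pm1)\pm\mu\ge0$, so
$$k(1)+k(-1)\ge0 .$$
This condition is also sufficient, since a feasible solution spends equal unlocked time at $u=1$ and at $u=-1$. ■

The next example shows that the theorem can fail if the steering condition is violated at a single point.

EXAMPLE 5.2. Let $\phi(t):=t^2\sin\log|t|$, with $\phi(0)=0$. This is a $C^1$ function. Minimize $-x_3(1)+\int_0^1v\,\phi(x_1)\,dt$ subject to $u\in\{-1,1\}$, $v\in\{0,1\}$, $x_1(0)=x_2(0)=0$ and
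$$\dot x_1=1,\qquad\dot x_2=x_1^4u+x_3+y,\qquad\dot x_3=0,\qquad0=v\,x_2+(1-v)\,y .$$
Let $\hat x_3=0$, and let $\hat v=1$ exactly where $\phi<0$. On each maximal interval where $\phi>0$, let $\hat u$ switch once so that $\int t^4\hat u\,dt=0$.

This solution minimizes the integrand pointwise, so no competitor with $x_3\le0$ is better. Let $x_3>0$ be small and put $t_1:=x_3^{1/4}$. On $(0,t_1)$ we have $\dot x_2>0$ a.e. where $v=0$, and $\dot x_2=0$ a.e. where $v=1$. Hence the locked times in $(0,t_1)$ form an interval, up to a null set.

The interval $(e^{-5\pi}t_1,t_1)$ contains three consecutive maximal intervals on which $\phi$ has the signs $-,+,-$. An interval either contains the middle one or misses one of the outer two. The integral therefore increases by at least a fixed multiple of $t_1^3=x_3^{3/4}$, which exceeds $x_3$. So we have a strong local minimum.

With $B=\emptyset$ and $D=\{1\}$, all assumptions hold except (2.2) at $t=0$. Suppose that (a)–(d) were true. Then $\lambda_{f,2}=0$. On each gap, $\mu$ is constant and $\hat u$ takes both values, so (d) gives $\mu=0$. Thus $\mathcal H_{x_3}'=0$ on the gaps. On the locked arcs, $\mathcal H_{x_3}'=\mathcal H_y'=0$. Hence $\lambda_{f,3}\equiv-\ell_0$, and (c) gives $\ell_0=0$. It follows that $\lambda_f=0$ and $\sigma=0$, contradicting (a). ■

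The last example shows that the vector $\nu$ in (d) cannot be removed when several locks switch.

EXAMPLE 5.3. Let $\dot x=u+y$ in $\mathbb R^3$, with $x(0)=x(1)=0$. The $j$-th algebraic equation is $x_j=0$ if $j\in A(v)$, and $y_j=0$ otherwise. With the unit vectors $e_i$, the five modes are as follows.

| $A(v)$ | $\mathcal U_v$ | $f_0$ |
|---|---|---|
| $\{1,2,3\}$ | $\{0\}$ | $0$ |
| $\{1,2,3\}\setminus\{i\}$, $i=1,2,3$ | $\{e_i\}$ | $-1$ |
| $\emptyset$ | $\{e_1,e_2,e_3,-e_1-e_2-e_3\}$ | $2$ |

Condition (2.2) holds with $B=\emptyset$ and $D=\{1,2,3\}$. Put $W(x):=\max_jx_j+\min_jx_j$. Along every feasible solution, $f_0+\frac d{dt}W(x)\ge0$ a.e. Indeed, $W=x_i$ on the $i$-th axis, and $W$ decreases at a rate of at most $2$ in the unlocked mode. So the fully locked solution $x\equiv0$ is optimal.

With Remark 4.2(a) we get $\lambda_f=0$ and $\sigma=0$, and we may take $\ell_0=1$. A single multiplier $\mu$ valid for all modes would have to satisfy $\mu_i\ge1$ for $i=1,2,3$ and $\mu_1+\mu_2+\mu_3\le2$. This is impossible. For a chain through $\{1,2,3\}\setminus\{i\}$, condition (d) holds with $\mu+\nu=e_i$. ■

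## 6. Summary.

We proved a global minimum principle for mixed-integer DAE optimal control problems in which the integer control switches state equations of arbitrary, mode-independent order. The control sets are arbitrary and state constraints are admitted. The index may change infinitely often, provided the reduced system is regular along the solution and the steering condition holds on the intervals where this happens. The examples show that the steering condition, the restriction to regular roots and the chain-dependent multiplier cannot simply be dropped. We do not know whether $\mu$ can be chosen bounded when the switchings of several locks interlace. Constraints whose order depends on the mode are not covered.
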